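# Resilient Formation Control with Dwell-Time Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leader-follower formation control when a saturated coupling law runs continuously, while the list of trusted neighbors may change only once per dwell time. The adversaries are $F$-local and send continuous signals. Our main result determines when some deterministic filter, with unlimited memory and distinct agent labels, guarantees formation on every graph containing a spanning Resilient Directed Acyclic Graph (RDAG) with parameter $r$. This is possible if and only if $r\ge 2F+1$ and the admissible transients of the leaders share a decay envelope. In particular, knowing only that the leaders converge is insufficient at any redundancy. We also show that one slow adversary defeats the continuous-time protocol of Usevitch, Garg and Panagou, and that its worst-case error for small dwell times grows exponentially with depth. For stationary leaders on an RDAG with parameter $2F+1$ and a sublinear coupling, a queue of $F$ suspects restores finite-time convergence.

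## I. Introduction

Resilient coordination algorithms protect an agent by discarding suspicious neighbors. Most of them filter and act on the same data. This is the case for the discrete-time W-MSR algorithm [2], its leader-follower version [3], and vector-valued methods such as [4], [5]. In continuous time, the protocols of [6], [7] filter at every instant, while [8] holds the input constant between updates.

Usevitch, Garg and Panagou [1] proposed a different architecture. Every $\epsilon$ time units, an agent discards its $F$ farthest in-neighbors. Until the next refresh it responds to the live signals of the others. The same structure arises whenever the coupling is fixed and the only defense is to open and close links at a limited rate. Finite-time formation is asserted in [1] on RDAGs with parameter $3F+1$.

An adversary, however, can look harmless at each refresh and attack in between. This attack is considered in [1] for agents that have already arrived, but not for agents on their way. We ask when *any* filter with a dwell time can withstand it. To our knowledge, this question has not been studied.

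This paper makes four contributions.

1. We show that the protocol of [1] can fail for every positive dwell time. For speed-limited adversaries we bound its worst-case error from below as $\epsilon\to0$. The bound is exact on the line, and in all dimensions for a parameter range that includes the example of [1].
2. For stationary leaders on an RDAG and a sublinear coupling, we recover finite-time convergence with parameter $2F+1$. Once its behaving in-neighbors have arrived, an agent is attacked in at most $F$ intervals, which is optimal.
3. If the leaders' transients have a known envelope, we give a filter for labeled agents that achieves formation with parameter $2F+1$. It works in every dimension, for every dwell time, and with arbitrary feedback edges.
4. Without a common envelope, no deterministic filter works, even against a single slow adversary.

Several tools are borrowed. The queue is the first-in first-out rule of paging [9]. Switching when a decaying bound is violated comes from adaptive and supervisory control [10], [11]. We coordinate the switches by a priority argument of the kind used in computability theory [12], and the impossibility proof is in the spirit of Gold's diagonal arguments [13].

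Section II gives the model. Section III analyzes the filter of [1]. Section IV treats stationary leaders, and Section V proves the characterization. Sections VI and VII contain an example and conclusions.

## II. Modeling and Problem Formulation

### A. Notation

Agents carry distinct positive integer labels and are the vertices of a finite digraph. Agent $i$ has in-neighbor set $\mathcal V_i$, with $n_i=|\mathcal V_i|$. The leaders form a set $\mathcal L$ and the adversaries a set $\mathcal A$, which may meet $\mathcal L$. Agents outside $\mathcal A$ are *behaving*, and behaving non-leaders are *normal*.

Norms are Euclidean. Fix $F\ge1$, $\alpha\in(0,1]$, $u_M>0$ and a dwell time $\epsilon>0$. Write $t_k=k\epsilon$ and $I_k=[t_k,t_{k+1}]$, and set

$$\psi(z)=z\|z\|^{\alpha-1},\qquad \operatorname{sat}(z)=z\min\{1,u_M/\|z\|\},$$

with both maps zero at the origin.

### B. Problem Definition

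Let $\tau_i\in\mathbb R^d$ be the position of agent $i$ minus its formation offset. At time $t_k$, a normal agent selects a *list* $\mathcal R_i[k]\subseteq\mathcal V_i$ of retained in-neighbors. It then follows the coupling law of [1]:

$$\dot\tau_i=\operatorname{sat}\Big(\frac1{|\mathcal R_i[k]|}\sum_{j\in\mathcal R_i[k]}\psi(\tau_j-\tau_i)\Big),\qquad t\in I_k. \tag{1}$$

An empty list gives zero input. Our guarantees hold for every solution of (1).

A *filter* is a deterministic rule that computes $\mathcal R_i[k]$ from $i$, $k$, and the history of the vectors $\tau_j-\tau_i$, $j\in\mathcal V_i$, on $[0,t_k]$. It does not know the graph or which neighbors are leaders.

Every normal agent has at most $F$ adversarial in-neighbors. Their signals are continuous and otherwise arbitrary, and may differ between recipients.

Let $\tau_L$ be the unknown reference point, and call $\rho_i=\|\tau_i-\tau_L\|$ the *error* of agent $i$. *Formation* means $\rho_i\to0$ for every normal agent.

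**Definition 1.** A *profile* is a nonincreasing function $e:[0,\infty)\to[0,\infty)$ tending to zero. Given a nonempty family $\mathcal P$ of profiles, the leaders are *admissible* if, for some $e\in\mathcal P$, every behaving leader moves continuously and has error $O(e(t))$ as $t\to\infty$. A *common envelope* for $\mathcal P$ is a positive profile $\theta$ with $e=O(\theta)$ for every $e\in\mathcal P$.

For example, all exponential and power-law profiles share the envelope $1/\log(t+2)$. The family of all profiles has no common envelope, since $\sqrt\theta$ is not $O(\theta)$.

The protocol of [1] also has a *stop rule*: the input is zero whenever at most $F$ in-neighbors differ from $\tau_i$. Section III and the impossibility result of Section V-C hold with or without this rule. Our algorithms do not use it.

### C. Graph Theoretical Conditions

**Definition 2.** A digraph is *$r$-layered* if its agents can be partitioned into levels $\mathcal S_0=\mathcal L,\mathcal S_1,\dots,\mathcal S_m$ such that every non-leader has at least $r$ in-neighbors in earlier levels. It is an *RDAG with parameter $r$* if, in addition, every edge leads to a later level.

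Thus an $r$-layered graph is an RDAG with arbitrary edges added. This is equivalent to strong $r$-robustness with respect to the leaders [3], [14]. The in-degree condition is the one used in the proofs of [1]. That paper also requires $|\mathcal S_l|\ge r$, which our counterexamples meet after duplicating agents.

## III. The Norm-Based Filter

### A. Attacks Within the Dwell Time

In this section the behaving leaders rest at $\tau_L=0$. Our attacks take place on a line through the origin and use the triangular wave

$$b(t)=v\operatorname{dist}(t,\epsilon\mathbb Z),$$

whose speed $v>0$ is arbitrary.

An agent that starts on the line stays there, because its distance to the line cannot increase. Denote its coordinate by $x$. The right side of (1) is then nonincreasing in $x$ and nondecreasing in each signal. Solutions are therefore unique in forward time and obey the comparison principle.

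**Lemma 1.** For all $\delta>0$ and $n\ge1$ there is $c(\delta,n)>0$ with the following property. Suppose $x(t_k)\ge0$ and at most $n$ signals are retained on $I_k$. If all are nonnegative and one is at least $\delta b$, then $x>0$ on $(t_k,t_{k+1}]$ and $x(t_{k+1})\ge c(\delta,n)$.

*Proof.* We have $x\ge z\ge0$, where $z$ starts at zero and is driven by one signal $\delta b$, with the other retained signals zero.

Suppose $z(T)=0$ for some $T\in(t_k,t_{k+1}]$. Since $\dot z\ge-z^\alpha$, we get $z(t)\le\int_t^Tz^\alpha=o(T-t)$ as $t\uparrow T$. Meanwhile $\delta b(t)\ge\delta v(T-t)$. Hence $\dot z>0$ just before $T$, contradicting $z\ge0$.

Take $c$ to be the least value of $z(t_{k+1})$ over the $n$ possible list sizes. ∎

**Theorem 1.** Let a normal agent use the filter of [1] and listen to $n\ge2F+1$ leaders, one of them adversarial. For every $\epsilon,v>0$, an adversary of speed $v$ can prevent convergence. A continuous adversary with no speed limit can drive the error to infinity.

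*Proof.* Put $c=c(1,n)$ and $x(0)=c$, and let the adversary send $c/2+b(t)$. If $x(t_k)\ge c$, the adversary is strictly the nearest in-neighbor and is retained. Lemma 1 gives $x(t_{k+1})\ge c$.

For the second claim, take $x(0)=1$ and send $1/2+a_kb(t)$ on $I_k$. The adversary is retained whenever $x(t_k)\ge1$. For large $a_k$, the input equals $u_M$ outside an arbitrarily small part of $I_k$. We can therefore arrange $x(t_{k+1})\ge x(t_k)+u_M\epsilon/2$.

In both cases $x$ stays positive, so the stop rule never applies. ∎

Consequently Lemma 1 and Theorem 2 of [1], in the version cited, do not hold as stated. Their proofs bound the distance of a retained adversary at all times, whereas the filter enforces that bound only at refresh times. This does not affect the discrete-time results of [1].

### B. Error Analysis

Let $r\ge3F+1$, and suppose that exactly $F$ farthest in-neighbors are dropped, with ties broken arbitrarily. Let $E_l(\epsilon)$ be the supremum of $\limsup_{t\to\infty}\rho_i(t)$ over behaving agents of level $l$, RDAGs with parameter $r$, initial states, and $v$-Lipschitz adversarial signals.

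For $x\ge R\ge0$, define

$$G(x,R)=F\int_0^1(x+R+s/2)^\alpha\,ds-(r-2F)(x-R)^\alpha. \tag{2}$$

On $x>R$, the ratio $G(x,R)/(x-R)^\alpha$ decreases strictly from $+\infty$ to $3F-r<0$. Thus $G(\cdot,R)$ has a unique root $\kappa(R)$, which is continuous in $R$. Set

$$\kappa_0=0,\qquad \kappa_l=\kappa(\kappa_{l-1}),\qquad q=\Big(\frac{r-2F}{F}\Big)^{1/\alpha},\qquad \Lambda=\frac{q+1}{q-1}.$$

The integral in (2) exceeds $(x+R)^\alpha$ and is at most $(x+R+1/4)^\alpha$. Therefore

$$\Lambda R<\kappa(R)\le\Lambda R+\frac1{4(q-1)}, \tag{3}$$

and $\kappa_l=\Theta(\Lambda^l)$.

**Theorem 2.** For each fixed $l$,

$$\liminf_{\epsilon\to0}\frac{E_l(\epsilon)}{v\epsilon}\ge\kappa_l .$$

If $d=1$ or $\alpha\Lambda\ge1$, then $E_l(\epsilon)/(v\epsilon)\to\kappa_l$.

*Proof.* Measure length in units of $v\epsilon$ and time in units of $\epsilon$. Adversarial signals are now $1$-Lipschitz, and normal agents have speed at most $u_M/v$. On bounded configurations and for small $\epsilon$, saturation is inactive. The velocity is then the average in (1) multiplied by $\sigma=\epsilon^\alpha v^{\alpha-1}$, which tends to zero.

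*Lower bound.* We show by induction that, for every $\zeta>0$ and all small $\epsilon$, some behaving agent of level $l$ can be held within $\zeta$ of the coordinate $\kappa_l$ forever. For $l=0$, take a leader.

For $l\ge1$, put $R=\kappa_{l-1}$. Choose $a<\kappa_l$ larger than each of $R$, $\kappa_l/2$ and $\kappa_l-\zeta/2$. Let $\zeta'>0$ be small. Using disjoint copies of the previous network and their mirror images, give a new agent the following in-neighbors:

- $r-2F$ behaving agents within $\zeta'$ of $R$;
- $F$ behaving agents within $\zeta'$ of $-R$;
- $F$ adversaries sending $2a+R-3\zeta'+\operatorname{dist}(t,\mathbb Z)$.

Start the agent at $a$. While $x\in[a-\zeta'/2,\kappa_l+\zeta'/2]$, the filter drops the second group. For $l=1$ it drops some $F$ behaving leaders, with the same effect.

The displacement over one interval is $\sigma(g(x)+o(1))/(r-F)$, where

$$g(x)=F\int_0^1(2a+R-x+s/2)^\alpha ds-(r-2F)(x-R)^\alpha$$

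and the remainder vanishes uniformly as $\zeta',\epsilon\to0$. We have $g(a)=G(a,R)>0$ and $g(\kappa_l)<G(\kappa_l,R)=0$. The displacement thus points inward near both ends of the stated range. Since the motion within an interval is $O(\sigma)$, the agent never leaves that range.

*Upper bound.* Fix $R>\kappa_{l-1}$ and $\zeta>0$. By induction, for small $\epsilon$ the behaving in-neighbors of a level-$l$ agent eventually have error at most $R$. Write $x$ for the agent's error, and suppose $x\ge\kappa(R)$. The stop rule is then inactive.

Each retained behaving in-neighbor contributes an inward radial component of at least $(x-R)^\alpha$ to the sum in (1). This is clear for $d=1$. In general, a neighbor at distance $s\ge x-R$ contributes at least

$$\frac{s^{\alpha-1}(s^2+x^2-R^2)}{2x}.$$

This expression equals $(x-R)^\alpha$ at $s=x-R$. It is nondecreasing thereafter provided $\alpha x\ge R$, which follows from (3) and $\alpha\Lambda\ge1$.

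At a refresh, a retained adversary is no farther away than some behaving in-neighbor, so its distance is at most $x+R$. Throughout the interval its distance is at most $x+R+1+2u_M/v$. Since $r-2F>F$, there is a constant $X$, independent of $\epsilon$ and of the graph, above which $x$ decreases at a rate bounded away from zero. Eventually $x\le X$, and the agent's speed is then $O(\sigma)$.

Consider a block of $J$ intervals starting with $x\in[\kappa(R)+\zeta,X]$. Measure each adversary's integrated outward contribution in excess of $-(x-R)^\alpha$, and put

$$A=(x-R)^\alpha+\int_0^1(x+R+s/2)^\alpha ds.$$

If the adversary is retained at both ends of an interval, its distance at time $s$ into the interval is at most $x+R+\min\{s,1-s\}+o(1)$. Its excess is then at most $A+o(1)$. If it is retained only at the start, its distance is at most $x+R+s+o(1)$. Its excess is then at most $2A+o(1)$, and it contributes nothing in the next interval.

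Each adversary's total excess is therefore at most $(J+1)A+o(1)$. The list has at least $r-F$ members, so the increase of $x$ over the block is at most

$$\frac{\sigma}{r-F}\big(JG(x,R)+FA+o(1)\big).$$

For large fixed $J$ and small $\epsilon$, this is uniformly negative on $[\kappa(R)+\zeta,X]$. Any other block changes $x$ by $O(\sigma)$. Hence $\limsup x\le\kappa(R)+\zeta+O(\sigma)$. Let $\epsilon\to0$, then $\zeta\to0$ and $R\downarrow\kappa_{l-1}$. ∎

## IV. Stationary Leaders

### A. Filtering Algorithm

The attacks above succeed because the filter ignores what happens between refreshes. In the following filter, each agent keeps a queue of suspects, initially empty. Like the stop rule of [1], it uses exact coincidence tests.

**Algorithm 1** (agent $i$, at time $t_k$)

1. If $k\ge1$, flag each $j\in\mathcal R_i[k-1]$ such that, at some $t\in I_{k-1}$, at most $F$ in-neighbors (including $j$) were at $\tau_j(t)$.
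2. Append the flagged agents to the queue, and keep only its $F$ newest entries.
3. If more than $F$ in-neighbors are at $\tau_i(t_k)$, choose the empty list. Otherwise retain all in-neighbors outside the queue.

### B. Convergence Analysis

Call an interval *compromised* for agent $i$ if some retained signal differs from $\tau_L$ during it. For $\alpha<1$, define

$$H(\rho)=\int_0^\rho\frac{ds}{\min\{s^\alpha,u_M\}}.$$

**Theorem 3.** Let $\alpha<1$, let the graph be an RDAG with parameter $2F+1$, and let the behaving leaders rest at $\tau_L$. Suppose the behaving in-neighbors of a normal agent $i$ rest at $\tau_L$ from a refresh time $T$ onward. Under Algorithm 1, at most $F$ intervals after $T$ are compromised, and $i$ rests at $\tau_L$ from a refresh time no later than

$$T+H(\rho_i(T))+F\big(\epsilon+H(u_M\epsilon)\big)+\epsilon. \tag{4}$$

Consequently, all normal agents arrive within a time bounded independently of the adversarial signals. No filter that guarantees formation can guarantee fewer than $F$ compromised intervals.

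*Proof.* After $T$, at least $F+1$ in-neighbors are at $\tau_L$ and at most $F$ are elsewhere. Thus only adversaries are flagged, and every compromised interval produces a queue entry.

An entry made after $T$ is never removed, since that would require $F$ further distinct adversaries behind it. There are therefore at most $F$ such entries.

The list is empty exactly when $\tau_i(t_k)=\tau_L$, and it then stays empty. In any other uncompromised interval, $\dot\rho_i=-\min\{\rho_i^\alpha,u_M\}$. So $H(\rho_i)$ falls by $\epsilon$ or reaches zero.

A compromised interval increases $\rho_i$ by at most $u_M\epsilon$. Since $H$ is concave and $H(0)=0$, it increases $H(\rho_i)$ by at most $H(u_M\epsilon)$. This proves (4). Induction on the level, with $\rho_i(T)\le\rho_i(0)+u_MT$, gives the bound for the network.

For optimality, take one follower with $x(0)>0$ and all leaders at zero. In each of the first $F$ intervals with a nonempty list, let one retained leader send $b(t)$. This uses at most $F$ adversaries. By Lemma 1, $x$ remains positive after each attack. A filter that guarantees formation must therefore choose another nonempty list, and all $F$ attacks occur. ∎

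## V. Settling Leaders and Feedback Edges

When leaders are still settling, behaving neighbors need not ever coincide. With feedback edges, an attack on one agent can also make behaving agents look guilty to one another. We now handle both effects.

### A. Filtering Algorithm

Suppose $\mathcal P$ has a common envelope. We may choose it to be $C^1$, with $\theta(0)=1$ and $-\theta\le\dot\theta\le0$. Indeed, take a continuous profile $\theta_0$ above the given envelope, solve $\dot\theta=\theta_0-\theta$ with $\theta(0)=\theta_0(0)$, and normalize.

Define the *tolerances*

$$\vartheta_k(t)=k!\,\theta\big(t/(k+1)!\big),\qquad k\ge0.$$

For $k\ge1$ they satisfy

$$\vartheta_k\ge k\vartheta_{k-1},\qquad \vartheta_k\ge k!\,\theta,\qquad \vartheta_k(t_k)\ge k!\,\theta(\epsilon),\qquad |\dot\vartheta_k|\le\frac{\min\{1,\vartheta_k\}}{k+1}. \tag{5}$$

Agent $i$ has *rank* $p_i=(i+n_i)^2+i$. Ranks are distinct, and $p_i\ge n_i$. Starting from $C_1=0$, define

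$$P_p=2C_p+3,\qquad Z_p=2^pP_p,\qquad C_{p+1}=Z_p+(Z_p+1)C_p. \tag{6}$$

Each agent cyclically orders its $\binom{n_i}{F}$ lists that omit exactly $F$ in-neighbors. It starts with any of them and with tolerance $\vartheta_0$.

**Algorithm 2** (agent $i$, at time $t_k$, $k\ge1$)

1. Raise an *alarm* if the distance to some retained in-neighbor exceeded the current tolerance during $I_{k-1}$.
2. On an alarm, replace the tolerance by $\vartheta_k$.
3. On every $P_{p_i}$-th alarm, advance to the next list.

Alarms are not communicated. The filter measures only distances to retained neighbors.

### B. Convergence Analysis

Fix a $(2F+1)$-layered graph with last level $m$ and maximum in-degree $N$, together with admissible leaders. Every list used by Algorithm 2 contains a behaving agent from an earlier level. Put

$$\eta_0=\tfrac12,\qquad \eta_l=\big(\eta_{l-1}/(8N)\big)^{1/\alpha},\qquad \eta=\eta_m .$$

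We first show that adversaries who stay close can do only limited harm.

**Lemma 2.** Let $B>0$ be $C^1$ on $[T,T']$, with

$$|\dot B|<\frac{\eta}{16N}\min\{B^\alpha,u_M\}.$$

Suppose the normal agents have errors below $B(T)/2$ at time $T$. Suppose also that, throughout $[T,T']$, behaving leaders have errors below $B/2$ and every retained adversary is within $\eta B$ of the agent retaining it. Then all behaving agents have errors below $B$ on $[T,T']$.

*Proof.* We show that $\rho_i<(1-\eta_l)B$ on level $l$. Otherwise, consider the first time at which equality holds, say for a normal agent $i\in\mathcal S_l$. Let $\nu=(\tau_i-\tau_L)/\rho_i$, and use the list in force just before that time.

For each retained $j$, the vector $z=\tau_j-\tau_i$ satisfies $\|z\|\le2B$ and $\langle\nu,z\rangle\le\eta_lB$. Hence $\langle\nu,\psi(z)\rangle\le(\eta_lB)^\alpha$.

For a retained behaving agent from an earlier level,

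$$\langle\nu,z\rangle\le-(\eta_{l-1}-\eta_l)B\le-\eta_{l-1}B/2,$$

and so $\langle\nu,\psi(z)\rangle\le-\eta_{l-1}B^\alpha/4$.

Since $N\eta_l^\alpha=\eta_{l-1}/8$, the average in (1) has $\nu$-component at most $-\eta B^\alpha/(8N)$. Its norm is at most $2B^\alpha$. After saturation, the left derivative of $\rho_i$ is at most

$$-\frac{\eta}{16N}\min\{B^\alpha,u_M\}<-|\dot B|.$$

This is impossible at a first contact with $(1-\eta_l)B$. ∎

Call a list *clean* if it contains no adversary. An alarm is *critical* if the agent's list fails to be clean just before or just after it. An index $k$ is critical if a critical alarm occurs at $t_k$.

**Lemma 3.** There is $k_0$ such that, whenever one agent raises alarms at indices $k'>k\ge k_0$, some index in $[k,k']$ is critical.

*Proof.* Suppose none is critical. Every agent that retains an adversary during $[t_k,t_{k'}]$ then raises no alarm at these indices. Its tolerance is at most $\vartheta_{k-1}$ and is respected throughout this period.

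Apply Lemma 2 with $B=\vartheta_k/2$. The leaders' errors are at most $K\theta$ for some constant $K$, and normal agents satisfy $\rho_i(t_k)\le\rho_i(0)+u_Mk\epsilon$. Moreover,

$$\min\{B^\alpha,u_M\}\ge\min\{1,u_M\}\min\{1,B\}.$$

The four inequalities in (5) therefore give all hypotheses of Lemma 2 once $k$ is large, independently of $k'$.

Thus any two behaving agents stay within $\vartheta_k$ of each other. The agent in the statement has clean lists and tolerance at least $\vartheta_k$ throughout the period. It cannot raise an alarm at $k'$, a contradiction. ∎

A *window* is a set of consecutive indices, all at least $k_0$. By Lemma 3, an agent raises at most $2C+1$ alarms in a window with $C$ critical indices. Call a window *$p$-quiet* if no agent of rank at least $p$ raises a critical alarm in it.

**Lemma 4.** A $p$-quiet window contains at most $C_p$ critical indices.

*Proof.* This is immediate for $p=1$. Assume it for $p$, and take a $(p+1)$-quiet window. If no normal agent has rank $p$, the window is $p$-quiet and we are done. Otherwise let $i$ be that agent.

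We claim that $i$ raises at most $Z_p$ critical alarms in the window. If it raises $Z_p$ alarms, it advances its list $2^p\ge\binom{n_i}{F}$ times. At one of these alarms it adopts a clean list.

Suppose it raises a critical alarm after that one, and consider the first. Strictly between the two lie at least $P_p-1=2C_p+2$ of its alarms. The indices strictly between them form a $p$-quiet window, which permits only $2C_p+1$. This contradiction proves the claim.

Deleting the indices of the critical alarms of $i$ leaves at most $Z_p+1$ windows, each $p$-quiet. The bound follows from (6). ∎

**Theorem 4.** If $\mathcal P$ has a common envelope, Algorithm 2 achieves formation on every $(2F+1)$-layered graph, for all initial states, admissible leaders and $F$-local adversaries.

*Proof.* Take $p$ larger than every rank. The window $\{k\ge k_0\}$ is $p$-quiet, so Lemmas 3 and 4 show that only finitely many alarms occur.

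After the last alarm, each normal agent remains within a fixed tolerance of a behaving agent from an earlier level. Every tolerance tends to zero, as do the errors of the behaving leaders. Induction on the level completes the proof. ∎

### C. Necessity of a Common Envelope

The idea is that small persistent deviations force a filter to move its trust elsewhere. Without a known rate, such deviations can last long enough to force that move and still belong to behaving leaders.

**Lemma 5.** Suppose $\mathcal P$ has no common envelope, and let $n\ge2F+1$ and $v>0$. Every filter fails for a single follower listening to $n$ admissible leaders, at most one of them adversarial. All signals can be chosen $v$-Lipschitz.

*Proof.* Suppose a filter always succeeds. Work on a line, with $\tau_L=0$ and $x(0)=1$, and number the leaders $1,\dots,n$.

A *script* specifies the signals on finitely many initial intervals as follows. In each interval, a retained leader $j$ sends $3^{-j}a_jb(t)$, with *amplitude* $a_j\in\{1,\frac12,\frac14,\dots\}$. Every other leader sends zero.

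The filter is deterministic, so a script determines both the trajectory and the next list. There are countably many scripts. By Lemma 1, $x$ stays positive along each of them. The factors $3^{-j}$ ensure that $x$ coincides with at most one leader at a time, so the stop rule never applies.

Let $h$ be a script, $S$ a set of leaders, and $\delta$ an amplitude. An *$(S,\delta)$-escape from $h$* is an extension of $h$, possibly $h$ itself, such that:

- in the added intervals only members of $S$ are retained, with amplitudes at most $\delta$;
- the list chosen at its end is not contained in $S$.

Let $T(h,S,\delta)$ be the earliest end time of such an escape, or $\infty$ if none exists.

*Choice of a profile.* Enumerate the pairs $(h,S)$. Choose $s_1<s_2<\cdots$ tending to infinity so that

$$s_\mu\ge T(h,S,2^{-\mu})+\epsilon$$

whenever $(h,S)$ is among the first $\mu$ pairs and the right side is finite.

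The profile equal to $1$ before $s_1$ and to $2^{-\mu}$ on $[s_\mu,s_{\mu+1})$ is not a common envelope. By monotonicity, some $e\in\mathcal P$ therefore satisfies

$$e(s_\mu)\ge2^{-\mu}\quad\text{for infinitely many }\mu. \tag{7}$$

We prove by induction on $|S|$ that every $T(h,S,\delta)$ is finite. This is absurd when $S$ contains all leaders.

*The case $S=\emptyset$.* Continue $h$ with zero signals. These leaders are admissible, and $x>0$. The filter must eventually choose a nonempty list, which gives an escape.

*Induction step.* Assume the claim for $S$, and let $j\notin S$. Suppose there is no $(S\cup\{j\},\delta)$-escape from $h$. Starting from $g=h$, repeat the following operation.

By (7), choose $\mu$ such that

$$2^{-\mu}\le\min\{\delta,e(s_\mu)\},\qquad s_\mu\ge T(g,S,2^{-\mu})+\epsilon.$$

Extend $g$ by an earliest $(S,2^{-\mu})$-escape. The next list is not contained in $S$. By our supposition it is contained in $S\cup\{j\}$, so it contains $j$. Add one interval in which $j$ has amplitude $\delta$ and the other retained leaders have amplitude $2^{-\mu}$. Call the resulting script $g$.

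This operation ends by time $s_\mu$. At each time $t$ during it, all leaders other than $j$ have amplitudes at most $2^{-\mu}\le e(s_\mu)\le e(t)$.

In the resulting infinite run, the leaders are therefore admissible, with $j$ as the only adversary. Yet Lemma 1 gives $x\ge c(3^{-j}\delta,n)$ at the end of every operation. This contradicts convergence and completes the induction. ∎

We can now state the main result.

**Theorem 5.** Fix $d,F,r\ge1$, $\alpha\in(0,1]$, $u_M,\epsilon>0$, and a nonempty family $\mathcal P$ of profiles. For the dynamics (1), with admissible leaders and $F$-local adversaries, the following are equivalent:

1. Some filter guarantees formation on every $r$-layered graph.
2. Some filter guarantees formation on every RDAG with parameter $r$.
3. $r\ge2F+1$ and $\mathcal P$ has a common envelope.

*Proof.* The first statement implies the second, and Theorem 4 shows that the third implies the first.

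Assume the second. Lemma 5, with $n=\max\{r,2F+1\}$, gives a common envelope. If $r\le2F$, let a follower listen to $F$ stationary leaders at one point and $F$ at another. Either group could be the adversarial one. The follower has the same trajectory in both cases and cannot converge to both points. ∎

## VI. Numerical Example

The example in [1] uses $r=16$, $F=5$, $\alpha=0.8$ and four follower levels. These values give $\Lambda\approx8.81$. Since $\alpha\Lambda>1$, Theorem 2 is exact in every dimension. Solving (2) gives the following approximate values.

| Level $l$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_l$ | 0.97 | 9.5 | 85 | 750 |

For small dwell times, the worst-case error at level four is thus about 750 times the distance an adversary can travel in one interval. This worst case is taken over all RDAGs with these parameters.

With stationary leaders and the same coupling law, Algorithm 1 reaches zero error in finite time. It needs 11 in-neighbors per agent instead of 16, and no bound on the adversaries' speed.

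## VII. Conclusion

We characterized when deterministic neighbor selection with a dwell time can protect the coupling law (1). The graph parameter must be at least $2F+1$, and the leaders' transients must have a common envelope. For labeled agents these conditions suffice, even with feedback edges. We also quantified the failure of the norm-based filter and restored finite-time convergence for stationary leaders on RDAGs.

Algorithm 2 establishes feasibility, but its constants are far too large for practical use. Efficient filters for graphs with feedback edges remain open, as does the question of whether distinct labels are needed.
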